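# The Complexity of Finding Genuine Conditional Syntax Splittings of Belief Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional syntax splitting allows a query to be answered from a part of a conditional belief base. Spiegel, Haldimann, Heyninck, Kern-Isberner, and Beierle recently extended this technique to generalized safe splittings and singled out the genuine ones as those worth using. We prove that deciding whether a consistent belief base has a genuine generalized safe splitting is $\Sigma_3^{\mathrm P}$-complete, already for conditionals with at most three literals. In comparison, System Z, lexicographic inference, System W, and c-inference all lie in $\Pi_2^{\mathrm P}$. Under the exponential time hypothesis, the problem requires time triply exponential in the treewidth. It is NP-complete for Horn conditionals. For conditionals with at most two literals it is solvable in polynomial time, although the corresponding problem for the older, safe splittings is NP-complete. Finally, we show that, for the four operators above, the non-genuine splittings give every query a canonical sufficient subbase. It is contained in every subbase that generalized conditional relevance yields for that query, and membership in it is $\Sigma_2^{\mathrm P}$-complete.

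## 1 Introduction

A reasoner with a large belief base would like to consult only a small part of it for each query. Syntax splitting (Parikh, 1999) makes this possible when the beliefs fall into groups over disjoint signatures, and Kern-Isberner et al. (2020) turned it into postulates for inductive inference from conditionals. Such splittings are easy to find, since they are given by the connected components of a graph.

Safe conditional syntax splittings (Heyninck et al., 2023) allow the groups to have atoms in common, but any common conditional must be trivial (Beierle et al., 2024). Spiegel et al. (2025, 2026) removed this restriction with their *generalized safe* splittings and verified the resulting postulates for several inference operators. They call a splitting *genuine* if neither subbase contains the other, and they set the remaining, *simple* splittings aside because the postulates gain nothing from them. They also propose to exploit splittings in implementations. In the same direction, Kern-Isberner et al. (2026) decompose belief bases over hypertrees, and Spiegel (2025) asks how to find a small subbase that suffices for a given query.

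A splitting has to be found before it can be used. While the complexity of conditional inference is well studied (Eiter and Lukasiewicz, 2000), we know of no earlier bounds for this preliminary step. We show that it is harder than the inference it is meant to speed up, unless the polynomial hierarchy collapses. Our contributions, all for consistent propositional belief bases, are:

- A proof that the existence of a genuine generalized safe splitting is $\Sigma_3^{\mathrm P}$-complete, even with at most three literals per conditional;
- Extension of this lower bound to every weakening of safety that retains the marginalization property of c-representations, and to approximating the best decomposition of $n$ conditionals within a factor $n^{1-\varepsilon}$;
- Matching triply exponential bounds in the treewidth for three-literal conditionals, under the exponential time hypothesis;
- A proof that the splittings have no polynomial-size representation supporting polynomial-time lookup, unless the polynomial hierarchy collapses;
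- NP-completeness for Horn conditionals, and a polynomial algorithm for two-literal conditionals, where the problem for safe splittings is NP-complete;
- A strengthening of generalized conditional relevance to arbitrary queries, for all operators for which Spiegel et al. (2026) prove that postulate. It uses a single simple splitting, whose subbase has a $\Sigma_2^{\mathrm P}$-complete membership problem.

The last item rests on the observation that generalized safety is a propositional counterpart of the *depleting modules* of ontologies. The uniqueness of least depleting modules and their extraction by successive elimination are known (Kontchakov et al., 2009; Konev et al., 2013), and we adapt both ideas. Our polynomial algorithm uses the implication graph of Aspvall et al. (1979) and the autarkies of Monien and Speckenmeyer (1985).

Sect. 2 fixes the background, and Sect. 3 restates generalized safety as a property of subsignatures. We prove the main lower bound in Sect. 4 and extend it in Sect. 5. Sect. 6 treats restricted conditionals, Sect. 7 treats simple splittings, and Sect. 8 concludes.

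## 2 Formal Basics

Let $\Sigma$ be a finite set of atoms. A *world* is a truth assignment to $\Sigma$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A world *verifies* the conditional $(B|A)$ if it satisfies $AB$, and *falsifies* it if it satisfies $A\overline B$. A *belief base* $\Delta$ is a finite set of conditionals. We put $n=|\Delta|$ and write $\xi_\Delta(\omega)$ for the set of conditionals in $\Delta$ falsified by $\omega$. Subbases of $\Delta$ are also regarded as belief bases over $\Sigma$.

A conditional is *tolerated* by $\Delta$ if some world verifies it and falsifies nothing in $\Delta$. Let $\Delta^0$ consist of the members of $\Delta$ tolerated by $\Delta$, let $\Delta^1$ consist of the members of $\Delta\setminus\Delta^0$ tolerated by $\Delta\setminus\Delta^0$, and so on. The base is (strongly) *consistent* if these *layers* exhaust it (Goldszmidt and Pearl, 1996). All belief bases in this article, including the inputs of decision problems, are assumed consistent.

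Given impacts $\eta:\Delta\to\mathbb N_0$, put $\eta(M)=\sum_{\delta\in M}\eta(\delta)$ and $\kappa_\eta(F)=\min_{\omega\models F}\eta(\xi_\Delta(\omega))$. If $\kappa_\eta(AB)<\kappa_\eta(A\overline B)$ for all $(B|A)\in\Delta$, then $\eta$ is a *solution* and $\kappa_\eta$ is a *c-representation* (Kern-Isberner, 2001). For instance, giving every member of $\Delta^i$ the impact $(n+1)^i$ yields a solution.

Several inference relations have the common form

$$A\mid\!\sim_\Delta B\quad\text{iff}\quad\text{for every }\omega'\models A\overline B\text{ there is }\omega\models AB\text{ with }\xi_\Delta(\omega)\prec\xi_\Delta(\omega'),\tag{1}$$

where $M\prec N$ has the following meaning.

- **System Z** (Goldszmidt and Pearl, 1996): $N$ meets a layer above all layers met by $M$.
- **Lexicographic inference** (Lehmann, 1995): the numbers $|M\cap\Delta^i|$ and $|N\cap\Delta^i|$ differ for some $i$, and for the largest such $i$ the first is smaller.
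- **System W** (Komo and Beierle, 2022): the sets $M\cap\Delta^i$ and $N\cap\Delta^i$ differ for some $i$, and for the largest such $i$ the first is contained in the second.
- **Inference with $\kappa_\eta$**: $\eta(M)<\eta(N)$.

In each case,

$$M'\subseteq M\prec N\subseteq N'\quad\text{implies}\quad M'\prec N'.\tag{2}$$

A *selection strategy* $\sigma$ chooses one solution $\sigma(\Delta)$ for every $\Delta$. *c-Inference* accepts the inferences that hold for all solutions (Beierle et al., 2018).

A *$k$-literal conditional* has a literal as its consequent and a conjunction of at most $k-1$ literals as its antecedent. A *Horn conditional* has a literal as its consequent and a conjunction of atoms as its antecedent. The *primal graph* of $\Delta$ has vertex set $\Sigma$ and joins atoms that occur in a common conditional. The superscript in $\Sigma_k^{\mathrm P}$ distinguishes complexity classes from subsignatures.

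For later comparison we record a routine upper bound. Sharper bounds for its first two operators are given by Eiter and Lukasiewicz (2000).

**Proposition 1.** *For System Z, lexicographic inference, System W, and c-inference, deciding $A\mid\!\sim_\Delta B$ is in $\Pi_2^{\mathrm P}$.*

*Proof.* We decide non-inference nondeterministically with an NP oracle. For the first three operators, compute the layers, guess $\omega'$, and ask the oracle whether a world $\omega$ as in (1) exists.

For c-inference, also guess $\eta$ and use the oracle to check that it is a solution. It remains to bound the size of $\eta$. Given a counterexample $(\eta,\omega')$, fix for each $\delta\in\Delta$ a verifying world $\omega_\delta$ of least rank. Consider the inequalities $\eta\geq0$,

$$\eta(\xi_\Delta(\omega))-\eta(\xi_\Delta(\omega_\delta))\geq1\quad(\omega\text{ falsifies }\delta),\qquad \eta(\xi_\Delta(\omega))-\eta(\xi_\Delta(\omega'))\geq0\quad(\omega\models AB).$$

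They are feasible, and every integer point satisfying them is a counterexample. There are $n$ variables and the coefficients lie in $\{-1,0,1\}$, so by Cramer's rule there is a vertex of polynomial bit size. Clearing its denominators preserves the inequalities. ∎

## 3 Generalized Safe Splittings and Removable Subsignatures

We first recall the notions of splitting.

**Definition 2** (splittings; Heyninck et al., 2023; Spiegel et al., 2026). Let $(\Sigma_1,\Sigma_2,\Sigma_3)$ partition $\Sigma$, with empty parts allowed. For $i\in\{1,2\}$, let $\Delta_i$ consist of the conditionals of $\Delta$ over $\Sigma_i\cup\Sigma_3$, and let $\Delta_3=\Delta_1\cap\Delta_2$. The partition is a *(conditional syntax) splitting* if $\Delta=\Delta_1\cup\Delta_2$. A splitting is

- *safe* if, for $i\in\{1,2\}$, every assignment to $\Sigma\setminus\Sigma_i$ extends to a world falsifying nothing in $\Delta_i$;
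- *generalized safe* if the same holds with $\Delta_i\setminus\Delta_3$ in place of $\Delta_i$;
- *genuine* if $\Delta_1\not\subseteq\Delta_2$ and $\Delta_2\not\subseteq\Delta_1$, and *simple* otherwise.

We need two postulates of Spiegel et al. (2026). Both range over all generalized safe splittings and $i\in\{1,2\}$.

**(CRel$^{\mathrm g}$)** For $A,B$ over $\Sigma_i$ and every complete conjunction $E$ over $\Sigma_3$, we have $AE\mid\!\sim_\Delta B$ iff $AE\mid\!\sim_{\Delta_i}B$.

**(IP-CSP$^{\mathrm g}$)** The selection strategy $\sigma$ satisfies $\sigma(\Delta_i)=\sigma(\Delta)|_{\Delta_i}$.

We write **GenSplit** for the problem of deciding whether a given belief base has a genuine generalized safe splitting.

For $U\subseteq\Sigma$, let $T(U)$ be the set of conditionals in $\Delta$ that contain an atom of $U$, and let $\Delta-U=\Delta\setminus T(U)$. A partition is a splitting iff $T(\Sigma_1)\cap T(\Sigma_2)=\emptyset$. In that case $\Delta_1=\Delta-\Sigma_2$, $\Delta_2=\Delta-\Sigma_1$, and $\Delta_i\setminus\Delta_3=T(\Sigma_i)$. The splitting is genuine iff $T(\Sigma_1)$ and $T(\Sigma_2)$ are both nonempty.

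**Definition 3** (repair, removable set). A *$U$-repair* of a world $\omega$ is a world that agrees with $\omega$ outside $U$ and falsifies nothing in $T(U)$. The set $U$ is *removable* in $\Delta$ if every world has a $U$-repair.

Every $U$-repair $\omega^*$ of $\omega$ satisfies

$$\xi_\Delta(\omega^*)=\xi_{\Delta-U}(\omega).\tag{3}$$

The next lemma collects the properties of removable sets that we use.

**Lemma 4.**

1. *A splitting is generalized safe iff $\Sigma_1$ and $\Sigma_2$ are removable.*
2. *If $U$ is removable in $\Delta$ and $V$ is removable in $\Delta-U$, then $U\cup V$ is removable in $\Delta$.*
3. *Unions of removable sets are removable.*
4. *If $U\cup V$ is removable and $T(U)\cap T(V)=\emptyset$, then $U$ is removable.*

*Proof.* Item 1 restates the definition. For item 2, take a $V$-repair with respect to $\Delta-U$ and then a $U$-repair with respect to $\Delta$. The second step does not affect the conditionals of $\Delta-U$. Item 3 follows, because a set removable in $\Delta$ is removable in every subbase. For item 4, take a $(U\cup V)$-repair and undo the changes outside $U$. This does not affect $T(U)$. ∎

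**Example 5** ($\Delta^b$). Consider the usual base $\Delta^b=\{(f|b),(\overline f|p),(b|p),(w|b)\}$ about birds, penguins, flying, and wings. The set $\{w\}$ is removable by making $w$ true, and $\{p\}$ is removable by making $p$ false. The set $\{f\}$ is not, since models of $bp$ have no repair. The splitting $(\{p\},\{w\},\{b,f\})$ is genuine and generalized safe. It is not safe, because $b\overline f$ falsifies the common conditional $(f|b)$.

## 4 Finding Genuine Splittings Is $\Sigma_3^{\mathrm P}$-Complete

We reduce from the $\Sigma_3^{\mathrm P}$-complete problem (Wrathall, 1976) of evaluating

$$\Phi=\exists X\,\forall Y\,\exists Z\ \varphi,\qquad \varphi=\bigwedge_{j=1}^m(l_{j1}\vee l_{j2}\vee l_{j3}).$$

A clause may repeat a literal, but contains no complementary pair. Quantifier blocks may be empty and may contain variables that do not occur in $\varphi$. We write $\mathit{Lit}(X)$ for the set of literals over $X$, and we identify an assignment $\alpha$ to $X$ with the set of literals it makes true.

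In the construction, every genuine generalized safe splitting has to separate two atoms $s$ and $t$. The position of the boundary between the two sides chooses an assignment to $X$. Removability of the side containing $s$ then expresses the other two quantifiers.

**Definition 6** ($\Delta^\Phi$). The signature consists of $Y$, three atoms $s,t,e$, and the sets

$$H_s=Z\cup\{g_0,\dots,g_m\}\cup\{a_l\mid l\in\mathit{Lit}(X)\},\qquad H_t=\{b_l\mid l\in\mathit{Lit}(X)\}.$$

Put $\hat l=a_l$ for $l\in\mathit{Lit}(X)$, and $\hat l=\overline l$ for literals $l$ over $Y\cup Z$. The base $\Delta^\Phi$ consists of the following three-literal conditionals:

$$\begin{array}{lll}
\text{(D1)}&(u|s),\ (\overline s|u)&\text{for }u\in H_s,\\
\text{(D2)}&(u|t),\ (\overline t|u)&\text{for }u\in H_t,\\
\text{(D3)}&(u|t),\ (\overline s|u)&\text{for }u\in Y,\\
\text{(D4)}&(e|t),\ (s|g_0e),&\\
\text{(D5)}&(\overline{b_l}|a_l),\ (t|b_xb_{\overline x})&\text{for }l\in\mathit{Lit}(X),\ x\in X,\\
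\text{(D6)}&(g_j|\hat l_{j1}\hat l_{j2}),\ (g_0|g_j\hat l_{j3})&\text{for }1\leq j\leq m.
\end{array}$$

Here $\hat l$ stands for "$l$ is false", and $g_0$ for "some clause is false". We first check that $\Delta^\Phi$ is a legitimate input, whatever the truth value of $\Phi$.

**Lemma 7.** *The base $\Delta^\Phi$ is consistent and has at most two layers.*

*Proof.* Consider the worlds in which $s,t,e$ are false and $g_0,\dots,g_m$ are true. They can falsify only conditionals in (D5).

Those with all $b_l$ false therefore falsify nothing. Their values on $Y$, $Z$, and the $a_l$ are arbitrary, so they include verifying worlds for every $(\overline s|u)$, every $(\overline{b_l}|a_l)$, and every conditional in (D6). For $(\overline t|b_l)$, let instead $b_l$ be the only true atom among all $a_{l'}$ and $b_{l'}$. Again nothing is falsified. Hence all these conditionals lie in the first layer.

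The remaining conditionals contain no negation, so the world making all atoms true verifies all of them. ∎

The next lemma explains the role of $s$ and $t$.

**Lemma 8.** *Every nonempty removable set of $\Delta^\Phi$ contains $s$ or $t$.*

*Proof.* Let $U$ be removable with $s,t\notin U$. A repair of a model of $st$ still satisfies $st$. For each $u\in H_s\cup H_t\cup Y$, it thus falsifies one of the two conditionals listed for $u$ in (D1)–(D3). Both contain $u$, so $u\notin U$. Hence $U\subseteq\{e\}$.

A repair of a model of $\overline s\,t\,g_0$ now still satisfies this formula, so it falsifies one of the conditionals in (D4). Both contain $e$, so $U=\emptyset$. ∎

For an assignment $\alpha$ to $X$, and with $l$ ranging over $\mathit{Lit}(X)$, define

$$\begin{aligned}
U_\alpha&=\{s,g_0,\dots,g_m\}\cup Z\cup\{a_l\mid l\in\alpha\},\\
V_\alpha&=\{t\}\cup\{b_l\mid l\notin\alpha\},\\
K_\alpha&=Y\cup\{e\}\cup\{a_l\mid l\notin\alpha\}.
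\end{aligned}$$

Every conditional of $\Delta^\Phi$ lies in exactly one of $T(U_\alpha)$ and $T(V_\alpha)$, and (D4) contributes to both. Thus

$$S_\alpha=\bigl(U_\alpha,\ V_\alpha,\ \Sigma\setminus(U_\alpha\cup V_\alpha)\bigr)$$

is a genuine splitting with $\Delta_3=\emptyset$. Let $\varphi[\alpha]$ be the result of substituting $\alpha$ into $\varphi$.

**Lemma 9.** *The following are equivalent:*

1. *$\forall Y\exists Z\,\varphi[\alpha]$ is true.*
2. *$S_\alpha$ is safe.*
3. *Some removable set contains $s$ and is disjoint from $K_\alpha$.*

*Proof.* "1 ⇒ 2": Since $\Delta_3=\emptyset$, it suffices to show that $V_\alpha$ and $U_\alpha$ are removable.

To obtain a $V_\alpha$-repair, make all atoms of $V_\alpha$ false. As $t$ is false, no conditional with antecedent $t$ or consequent $\overline t$ is falsified. The other members of $T(V_\alpha)$ are $(\overline{b_l}|a_l)$ for $l\notin\alpha$, whose consequent is true, and $(t|b_xb_{\overline x})$, whose antecedent is false.

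To obtain a $U_\alpha$-repair of $\omega$, make $s$, $g_0$, and all $a_l$ with $l\in\alpha$ false. Choose values for $Z$ that satisfy $\varphi[\alpha]$ together with the values of $\omega$ on $Y$. For $j\geq1$, give $g_j$ the resulting truth value of $\hat l_{j1}\hat l_{j2}$. Then no conditional containing $s$ is falsified. Neither is any $(\overline{b_l}|a_l)$ with $l\in\alpha$, nor any $(g_j|\hat l_{j1}\hat l_{j2})$. Finally, clause $j$ has a true literal $l$, and $\hat l$ is false for this literal. Hence $g_j\hat l_{j3}$ is false, and $(g_0|g_j\hat l_{j3})$ is not falsified. This covers $T(U_\alpha)$.

"2 ⇒ 3": Take $U_\alpha$.

"3 ⇒ 1": Let $U$ be such a set and let $\beta$ be an assignment to $Y$. Extend $\beta$ by making all other atoms true, and let $\omega^*$ be a $U$-repair of this world. Then $\omega^*$ extends $\beta$ and satisfies $e$.

The conditionals $(g_0|s)$, $(\overline s|g_0)$, and $(s|g_0e)$ belong to $T(U)$. The first two force $s$ to be false in $\omega^*$, and the third then forces $g_0$ to be false.

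Moreover, $\omega^*$ falsifies nothing in (D6): such a conditional either belongs to $T(U)$, or its consequent lies outside $U$ and is still true. Since $g_0$ is false, every clause therefore has a literal $l$ such that $\hat l$ is false in $\omega^*$. If $l$ is over $Y\cup Z$, then $\omega^*\models l$. If $l\in\mathit{Lit}(X)$, then the repair changed $a_l$, so $a_l\notin K_\alpha$ and $l\in\alpha$. Thus $\alpha$, $\beta$, and the values of $\omega^*$ on $Z$ satisfy $\varphi$. ∎

We can now prove the main result.

**Proposition 10.** *If $\Phi$ is true, then $\Delta^\Phi$ has a genuine safe splitting. If $\Phi$ is false, then $\Delta^\Phi$ has no genuine generalized safe splitting. The problem GenSplit is $\Sigma_3^{\mathrm P}$-complete, even for bases of three-literal conditionals with at most two layers.*

*Proof.* The first claim follows from Lemma 9.

For the second, let $(\Sigma_1,\Sigma_2,\Sigma_3)$ be a genuine generalized safe splitting of $\Delta^\Phi$. The sets $\Sigma_1$ and $\Sigma_2$ are disjoint, nonempty, and removable. By Lemma 8 we may assume $s\in\Sigma_1$ and $t\in\Sigma_2$.

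Take a $\Sigma_2$-repair of the world making all atoms true, and let $x\in X$. The conditionals $(b_x|t)$, $(\overline t|b_x)$, and $(t|b_xb_{\overline x})$ lie in $T(\Sigma_2)$. So $t$ is false in the repair, and so is one of $b_x,b_{\overline x}$. That atom belongs to $\Sigma_2$. We can therefore choose $\alpha$ such that $b_l\in\Sigma_2$ for all $l\notin\alpha$.

By (D3), (D4), and (D5), every atom of $K_\alpha$ now occurs in a conditional together with an atom of $\Sigma_2$. Hence $\Sigma_1\cap K_\alpha=\emptyset$, and Lemma 9 shows that $\Phi$ is true.

As $\Delta^\Phi$ is computable in polynomial time, hardness follows with Lemma 7. For membership, guess a partition and check in polynomial time that it is a genuine splitting. Removability of $\Sigma_1$ and $\Sigma_2$ is a $\Pi_2^{\mathrm P}$ condition. ∎

Thus, unless the polynomial hierarchy collapses, GenSplit cannot be solved in polynomial time even with an oracle for all four inference operators of Proposition 1.

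## 5 Extending the Lower Bound

In this section we examine four ways in which one might hope to avoid Proposition 10.

### 5.1 Other Notions of Safety

Spiegel et al. (2026, Sect. 6.4) show that generalized safe splittings have the following marginalization property, which allows ranks to be computed locally:

$$\kappa_\eta(F)=\kappa_{\eta|_{\Delta_i}}(F)\quad\text{for all solutions }\eta,\ i\in\{1,2\},\text{ and }F\text{ over }\Sigma_i\cup\Sigma_3.\tag{4}$$

**Proposition 11.** *Every splitting satisfying (4) is generalized safe. Consequently, if a class of splittings contains all safe splittings and all its members satisfy (4), then it is $\Sigma_3^{\mathrm P}$-hard to decide whether a base has a genuine splitting in that class.*

*Proof.* Take a solution $\eta$ with positive impacts and a complete conjunction $F$ over $\Sigma_1\cup\Sigma_3$. For $i=1$, the two sides of (4) differ by $\min_{\omega\models F}\eta(\xi_\Delta(\omega)\cap T(\Sigma_2))$. This is zero only if some model of $F$ falsifies nothing in $T(\Sigma_2)$. Hence $\Sigma_2$ is removable, and by symmetry so is $\Sigma_1$. Hardness follows from the first two claims of Proposition 10. ∎

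### 5.2 Approximate Decompositions

Starting from $\Delta$, we may repeatedly replace a base by the two subbases of one of its genuine generalized safe splittings. Let $w(\Delta)$ be the least $k$ such that this process can reach a collection of bases with at most $k$ conditionals each.

**Proposition 12.** *For every fixed $0<\varepsilon<1$, it is $\Sigma_3^{\mathrm P}$-hard to distinguish $w(\Delta)\leq n^\varepsilon$ from $w(\Delta)=n$.*

*Proof.* Let $n_0=|\Delta^\Phi|$. Add to $Y$ a set of $(n_0+1)^{\lceil1/\varepsilon\rceil}$ new variables that do not occur in $\varphi$, and let $\Delta$ be the base constructed from the padded formula. If $\Phi$ is false, then $w(\Delta)=n$ by Proposition 10.

If $\Phi$ is true, first apply a safe splitting $S_\alpha$. In each of its two subbases, a new variable $y$ occurs in just one conditional, namely $(\overline s|y)$ or $(y|t)$. Every set of new variables is therefore removable there, and in all further subbases. As long as a base contains two or more new variables, dividing them into two nonempty sets $\Sigma_1,\Sigma_2$ gives a genuine generalized safe splitting. We end with bases containing at most one new variable each. Hence $w(\Delta)\leq n_0+1\leq n^\varepsilon$. ∎

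### 5.3 Bounded Treewidth

We use two known results on $\exists\forall\exists$ formulas with a CNF matrix whose primal graph has treewidth $k$. Up to polynomial factors, they can be evaluated in time $2^{2^{2^{O(k)}}}$ (Chen, 2004). Under the exponential time hypothesis (ETH), they cannot be evaluated in time $2^{2^{2^{o(k)}}}$ (Fichte et al., 2020).

**Proposition 13.** *For bases of three-literal conditionals whose primal graph has treewidth $k$, GenSplit can be solved in time $2^{2^{2^{O(k)}}}\cdot\mathrm{poly}(n)$. Under ETH, it cannot be solved in time $2^{2^{2^{o(k)}}}\cdot\mathrm{poly}(n)$.*

*Proof.* We show the lower bound **(I)** and the upper bound **(II)**.

**(I)** Breaking long clauses into chains with new innermost variables raises the treewidth by at most two, so we may start from a formula $\Phi$ as in Sect. 4. Take a tree decomposition of width $k$ for $\varphi$. In every bag, replace each $x\in X$ by $a_x,a_{\overline x},b_x,b_{\overline x}$, and add $s,t,e,g_0$. For each clause $j$, choose a bag that contained its variables, and attach to it a new leaf consisting of that bag and $g_j$. This is a tree decomposition for $\Delta^\Phi$ of width at most $4k+8$. Now apply Proposition 10.

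**(II)** Atoms that do not occur in $\Delta$ can be ignored. For every atom $a$, introduce outermost existential variables $x_a^1,x_a^2$, a universal variable $a$, and an innermost existential variable $a'$. For a pair of atoms $c_1,c_2$, take as matrix the conjunction of

- $x^1_{c_1}$ and $x^2_{c_2}$;
- $\neg x_a^1\vee\neg x_b^2$ whenever $a$ and $b$ are equal or adjacent;
- $x_a^1\vee x_a^2\vee(a\leftrightarrow a')$ for every atom $a$;
- $x_a^i\to(A'\to B')$ for $i\in\{1,2\}$ and every $(B|A)\in\Delta$ containing $a$, where $A',B'$ use the primed atoms.

Each conjunct amounts to at most two clauses, and the treewidth is at most $4k+3$. Reading $x_a^i$ as $a\in\Sigma_i$, the formula says that there is a splitting with $c_1\in\Sigma_1$ and $c_2\in\Sigma_2$ for which $\Sigma_1\cup\Sigma_2$ is removable. By Lemma 4, this last condition is equivalent to generalized safety. We evaluate the formula for all pairs $c_1,c_2$. ∎

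### 5.4 Preprocessing

The connected components of the primal graph describe all unconditional syntax splittings at once. One might hope for a similar description of the generalized safe splittings, to be computed offline.

**Proposition 14.** *Suppose that every base $\Delta$ has a representation of polynomial size from which a fixed polynomial-time algorithm decides whether a given partition is a generalized safe splitting of $\Delta$. Then the polynomial hierarchy collapses, regardless of the time needed to compute the representation.*

*Proof.* Let $|Y|=|Z|=r$. Let $X$ contain a variable $x_C$ for every non-tautological clause $C$ with one to three literals over $Y\cup Z$. Convert $\bigwedge_C(\overline{x_C}\vee C)$ into clauses of length three, using new innermost variables, and call the resulting $\exists\forall\exists$ formula $\Phi_r$.

Any $\forall\exists$ formula in 3-CNF with at most $r$ variables per block determines an assignment $\alpha$ that selects its clauses. By Lemma 9, it is true iff $S_\alpha$ is a generalized safe splitting of $\Delta^{\Phi_r}$. Using the representation of $\Delta^{\Phi_r}$ as advice gives $\Pi_2^{\mathrm P}\subseteq\mathrm{P/poly}$. Already $\mathrm{NP}\subseteq\mathrm{P/poly}$ collapses the hierarchy (Karp and Lipton, 1980). ∎

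We next turn to restrictions on the conditionals that do lower the complexity.

## 6 Evaluating Restricted Classes of Belief Bases

In this section we assume, without loss of generality, that every atom of $\Sigma$ occurs in $\Delta$.

### 6.1 Horn Conditionals

For Horn conditionals, the familiar closure of Horn models under intersection makes removability easy to test.

**Lemma 15.** *For a base of Horn conditionals and a set $U\subseteq\Sigma$, one can decide in polynomial time whether $U$ is removable and, if it is not, find a world without a $U$-repair.*

*Proof.* Identify assignments with their sets of true atoms. The worlds falsifying nothing in $T(U)$ are the models of a Horn formula, so they are closed under intersection. The same holds for their restrictions to $\Sigma\setminus U$. Every assignment to $\Sigma\setminus U$ is an intersection of assignments with at most one false atom. It suffices to test these, using at most $|\Sigma|+1$ Horn satisfiability tests. ∎

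**Proposition 16.** *For Horn conditionals, GenSplit is NP-complete, even with at most three literals per conditional.*

*Proof.* Membership follows by guessing the partition and applying Lemma 15. If $Y=Z=\emptyset$, then all conditionals of $\Delta^\Phi$ are Horn, and Proposition 10 gives a reduction from 3-SAT. ∎

System Z answers Horn queries on such bases in polynomial time (Goldszmidt and Pearl, 1996). For this operator, the gap between inference and splitting thus persists unless P = NP.

### 6.2 Two-Literal Conditionals

Two-literal conditionals are those used in inheritance networks. The *implication graph* of such a base has the literals as vertices. A conditional $(l|l')$ contributes the arcs $l'\to l$ and $\overline l\to\overline{l'}$, and $(l|\top)$ contributes $\overline l\to l$. Let $R(l)$ be the set of literals reachable from $l$, including $l$, and let $G$ be the primal graph.

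**Definition 17** (basic set). A set of atoms is *basic* if it is

1. the set of atoms of some $R(l)$ that contains no complementary pair, or
2. a removable connected component of $G-a$ for some atom $a$.

Sets of the first kind are removable by making all literals of $R(l)$ true. Indeed, if this makes one literal of the clause $\overline A\vee B$ of a conditional $(B|A)$ false, then an arc shows that the clause also contains a literal of $R(l)$. For a component $U$ of $G-a$, the conditionals in $T(U)$ are over $U\cup\{a\}$, so two 2-SAT tests decide removability. Hence all basic sets can be listed in polynomial time.

**Lemma 18.** *In a base of two-literal conditionals, every nonempty removable set $U$ contains a basic set.*

*Proof.* By Lemma 4(4), we may replace $U$ by a connected component of the subgraph of $G$ induced by $U$. So assume that $U$ is connected.

For a literal $l$ over $U$, let $O(l)$ be the set of literals over $\Sigma\setminus U$ that end a path from $l$ whose other vertices are all over $U$. Every arc leaving a literal over $U$ comes from $T(U)$. Hence every $U$-repair satisfying $l$ satisfies all of $O(l)$. Note also that every assignment to $\Sigma\setminus U$ occurs in some repair.

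*Case 1: $O(l)=\emptyset$ for some literal $l$ over $U$.* Then $R(l)$ is over $U$. If it contains no complementary pair, we are done. Otherwise every repair satisfies $\overline l$. No literal over $\Sigma\setminus U$ holds in every repair, so $O(\overline l)=\emptyset$. Thus $R(\overline l)$ is over $U$ and holds in every repair. Its atoms form a basic subset of $U$.

*Case 2: all sets $O(l)$ are nonempty.* Let $u\in U$, $o\in O(u)$, and $o'\in O(\overline u)$. Every repair satisfies $o\vee o'$, which forces $o'=\overline o$. Hence $O(u)$ and $O(\overline u)$ are singletons over the same atom, which we call $a(u)$.

If $u,v\in U$ are adjacent in $G$, there is an arc $l\to l'$ from a literal over $u$ to a literal over $v$. Then $O(l')\subseteq O(l)$, so $a(u)=a(v)$. By connectedness, all $a(u)$ equal one atom $a$.

If $c\notin U$ is adjacent to $u\in U$, there is an arc from a literal over $u$ to a literal over $c$, so $c=a$. Therefore $U$ is a component of $G-a$, and it is basic. ∎

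This yields a polynomial algorithm, which has no counterpart for safe splittings unless P = NP.

**Proposition 19.** *For two-literal conditionals, GenSplit is solvable in polynomial time, whereas the existence of a genuine safe splitting is NP-complete.*

*Proof.* **(I)** Two basic sets $U,V$ with $T(U)\cap T(V)=\emptyset$ are disjoint and give the genuine generalized safe splitting $(U,V,\Sigma\setminus(U\cup V))$. Conversely, by Lemma 18, the two sides of any genuine generalized safe splitting contain such sets. It suffices to test all pairs of basic sets.

**(II)** Safety of a given splitting is expressed by two quantified 2-CNF formulas, and such formulas can be evaluated in linear time (Aspvall et al., 1979). This gives membership in NP.

For hardness, we use that it is NP-complete to decide whether a connected graph has a *stable cutset*, that is, an independent set whose deletion disconnects it (Chvátal, 1984; see Brandstädt et al., 2000). For every edge $uv$, take one conditional $(\overline v|u)$. It is tolerated by means of the world making only $u$ true, so the base is consistent.

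The genuine splittings are the partitions in which $\Sigma_1$ and $\Sigma_2$ are nonempty and have no edge between them. If $\Sigma_3$ is independent, such a splitting is safe, since we can make all atoms of $\Sigma_i$ false. If $\Sigma_3$ contains an edge, making both its ends true refutes safety. So a genuine safe splitting exists iff the graph has a stable cutset. ∎

**Example 20** ($\Delta^b$ cont.). We have $R(\overline p)=\{\overline p\}$ and $R(w)=\{w\}$. No conditional contains both $p$ and $w$, so the algorithm finds the splitting of Example 5.

Thus the number three in Propositions 10 and 16 is optimal unless P = NP. For inheritance networks, generalizing safety also has a computational benefit, as it turns an NP-complete search into a polynomial one.

## 7 Simple Splittings Improve on (CRel$^{\mathrm g}$)

Every removable set $U$ gives a generalized safe splitting $(\emptyset,U,\Sigma\setminus U)$ with subbases $\Delta-U$ and $\Delta$. This splitting is simple, and (CRel$^{\mathrm g}$) says nothing useful about $\Delta-U$. We show that the operators themselves do respect it.

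**Definition 21** ($\Delta[Q]$). For $Q\subseteq\Sigma$, let $U_Q$ be the union of all removable sets disjoint from $Q$, and let $\Delta[Q]=\Delta-U_Q$.

By Lemma 4(3), $U_Q$ is itself removable.

**Proposition 22.** *Let $Q\subseteq\Sigma$.*

1. *For System Z, lexicographic inference, System W, c-inference, and inference with any selection strategy satisfying (IP-CSP$^{\mathrm g}$), and for all formulas $A,B$ over $Q$,*
$$A\mid\!\sim_\Delta B\quad\text{iff}\quad A\mid\!\sim_{\Delta[Q]}B.$$
2. *Suppose $\Gamma$ is obtained from $\Delta$ by repeatedly passing to the $i$-th subbase of a generalized safe splitting of the current base with $Q\subseteq\Sigma_i\cup\Sigma_3$. Then $\Delta[Q]\subseteq\Gamma$.*

*Proof.* 1. Put $U=U_Q$ and $\Gamma=\Delta-U$, and write $\omega^*$ for a $U$-repair of $\omega$. We treat all $A,B$ over $\Sigma\setminus U$, whose truth values are unchanged by repairs. First we show, for any relation $\prec$ satisfying (2), that the right-hand side of (1) holds with $\xi_\Delta$ iff it holds with $\xi_\Gamma$.

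"⇒": Given $\nu\models A\overline B$, apply (1) to $\nu^*$. By (3), we obtain $\omega\models AB$ with

$$\xi_\Gamma(\omega)\subseteq\xi_\Delta(\omega)\prec\xi_\Delta(\nu^*)=\xi_\Gamma(\nu).$$

"⇐": Given $\nu\models A\overline B$, take $\omega\models AB$ with $\xi_\Gamma(\omega)\prec\xi_\Gamma(\nu)$. Then $\omega^*\models AB$ and

$$\xi_\Delta(\omega^*)=\xi_\Gamma(\omega)\prec\xi_\Gamma(\nu)\subseteq\xi_\Delta(\nu).$$

In both directions (2) finishes the argument. It remains to compare the relations $\prec$ that the operators use for $\Delta$ and for $\Gamma$.

A conditional of $\Gamma$ is tolerated by $\Theta\subseteq\Delta$ iff it is tolerated by $\Theta\cap\Gamma$, because the witnessing world can be repaired. By induction, $\Gamma^i=\Delta^i\cap\Gamma$ for all $i$ (cf. Spiegel et al., 2026, Sect. 5.1). This settles the first three operators. For a selection strategy, (IP-CSP$^{\mathrm g}$) applied to $(\emptyset,U,\Sigma\setminus U)$ gives $\sigma(\Gamma)=\sigma(\Delta)|_\Gamma$.

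For c-inference, we show that the solutions of $\Gamma$ are exactly the restrictions of the solutions of $\Delta$. By the equivalence above, any impacts on $\Delta$ accept a conditional of $\Gamma$ iff their restriction to $\Gamma$ does. So it suffices to extend a solution $\eta$ of $\Gamma$ in such a way that the conditionals of $T(U)$ are accepted.

Choose an integer $c>\eta(\Gamma)$ and give each $\delta\in T(U)\cap\Delta^i$ the impact $c(n+1)^i$. Some world verifies $\delta$ and falsifies only conditionals in lower layers. Its rank is $0$ if $i=0$, and is less than $c+nc(n+1)^{i-1}\leq c(n+1)^i$ otherwise. Every world falsifying $\delta$ has rank at least $c(n+1)^i$, so $\delta$ is accepted.

2\. Each step replaces the current base $\Theta$ by $\Theta-V$, where $V$ is removable in $\Theta$ and disjoint from $Q$. By Lemma 4(2) and induction, $\Gamma=\Delta-U$ for a set $U$ that is removable in $\Delta$ and disjoint from $Q$. Hence $U\subseteq U_Q$. ∎

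Item 1 covers c-core closure, whose selection strategy satisfies (IP-CSP$^{\mathrm g}$) (Spiegel et al., 2026, Sect. 6.3). By item 2, no sequence of applications of (CRel$^{\mathrm g}$) to a query with atom set $Q$ improves on $\Delta[Q]$. We do not claim that $\Delta[Q]$ is smallest among all subbases that happen to give the same answer. The gain over genuine splittings can be arbitrarily large.

**Example 23.** Let $\Delta=\{(a_{i+1}|a_1\cdots a_i)\mid 1\leq i\leq n\}$. Its last conditional contains every atom, so there is no genuine splitting. However, $\{a_3,\dots,a_{n+1}\}$ is removable by making these atoms true. Hence $\Delta[\{a_1,a_2\}]=\{(a_2|a_1)\}$.

To compute $U_Q$, we adapt the elimination method for depleting modules. A *conflict* of $W\subseteq\Sigma$ is a pair $(\beta,M)$, where $\beta$ is an assignment to $\Sigma\setminus W$ and $M\subseteq T(W)$ is inclusion-minimal such that every world extending $\beta$ falsifies a member of $M$. A conflict of $W$ exists iff $W$ is not removable.

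**Lemma 24.** *If $(\beta,M)$ is a conflict of $W$, then no removable set $U\subseteq W$ contains an atom occurring in $M$.*

*Proof.* Otherwise $M\setminus T(U)$ is a proper subset of $M$. By minimality, some world extending $\beta$ falsifies nothing in this subset. A $U$-repair of that world still extends $\beta$ and falsifies nothing in $M$, a contradiction. ∎

**Proposition 25.** *Given $\Delta$, $Q$, and $\delta\in\Delta$, deciding $\delta\in\Delta[Q]$ is $\Sigma_2^{\mathrm P}$-complete. For bases of Horn conditionals and for bases of two-literal conditionals, $\Delta[Q]$ is computable in polynomial time.*

*Proof.* Start with $W=\Sigma\setminus Q$. While $W$ has a conflict $(\beta,M)$, delete the atoms occurring in $M$ from $W$. Each round deletes an atom, since $\emptyset\neq M\subseteq T(W)$. By Lemma 24, $U_Q\subseteq W$ holds throughout. At the end $W$ is removable, so $W=U_Q$.

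Thus $\delta\in\Delta[Q]$ iff some sequence of at most $|\Sigma|$ rounds leads to a set $W$ containing no atom of $\delta$. We guess the conflicts of these rounds and verify each of them, including its minimality, with an NP oracle. Removability of the last set need not be verified. This gives membership in $\Sigma_2^{\mathrm P}$.

For hardness, take $\Delta^\Phi$ with $X=\emptyset$, and let $Q=Y\cup\{e,t\}$ and $\delta=(s|g_0e)$. By Lemma 8, $U_Q$ is empty or contains $s$. Hence $\delta\notin\Delta^\Phi[Q]$ iff $s\in U_Q$. For the empty assignment $\alpha$, we have $K_\alpha\subseteq Q$ and $U_\alpha\cap Q=\emptyset$. So by Lemma 9, $s\in U_Q$ iff $\forall Y\exists Z\,\varphi$ is true, which is a $\Pi_2^{\mathrm P}$-complete condition.

For Horn conditionals, Lemma 15 finds a suitable $\beta$ if there is one. For two-literal conditionals, we fix the atoms of $\Sigma\setminus W$ one at a time, using the algorithm of Aspvall et al. (1979) to keep the quantified formula expressing removability false. In both cases, $M$ is obtained from $T(W)$ by discarding conditionals one at a time, with polynomial satisfiability tests. ∎

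Thus the best reduction that splittings offer for a fixed query is canonical, and it lies one level of the polynomial hierarchy below the search for a genuine splitting.

## 8 Conclusions and Future Work

We determined the cost of finding genuine generalized safe splittings. Their existence is $\Sigma_3^{\mathrm P}$-complete in general, NP-complete for Horn conditionals, and decidable in polynomial time for two-literal conditionals. The general lower bound also holds for approximate decompositions and for every weakening of safety that keeps the marginalization property. These are worst-case statements, and they do not exclude successful heuristics on particular belief bases.

For the operators of Proposition 22, a genuine splitting is not needed in order to discard conditionals. One simple splitting serves all queries over a given subsignature, and it discards at least as much as repeated use of (CRel$^{\mathrm g}$) on a query with exactly those atoms.

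We leave open the parameterized complexity of GenSplit for Horn conditionals when the parameter is the size of $\Sigma_3$. It would also be useful to know whether the syntactic approximations developed for ontology modules come close to $\Delta[Q]$ on belief bases arising in practice.

## References

Aspvall, B., Plass, M.F., Tarjan, R.E., 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8.

Beierle, C., Eichhorn, C., Kern-Isberner, G., Kutsch, S., 2018. Properties of skeptical c-inference for conditional knowledge bases and its realization as a constraint satisfaction problem. *Annals of Mathematics and Artificial Intelligence* 83.

Beierle, C., Spiegel, L.-P., Haldimann, J., Wilhelm, M., Heyninck, J., Kern-Isberner, G., 2024. Conditional splittings of belief bases and nonmonotonic inference with c-representations. *KR 2024*.

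Brandstädt, A., Dragan, F.F., Le, V.B., Szymczak, T., 2000. On stable cutsets in graphs. *Discrete Applied Mathematics* 105.

Chen, H., 2004. Quantified constraint satisfaction and bounded treewidth. *ECAI 2004*.

Chvátal, V., 1984. Recognizing decomposable graphs. *Journal of Graph Theory* 8.

Eiter, T., Lukasiewicz, T., 2000. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artificial Intelligence* 124.

Fichte, J.K., Hecher, M., Pfandler, A., 2020. Lower bounds for QBFs of bounded treewidth. *LICS 2020*. arXiv:1910.01047.

Goldszmidt, M., Pearl, J., 1996. Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence* 84.

Heyninck, J., Kern-Isberner, G., Meyer, T., Haldimann, J., Beierle, C., 2023. Conditional syntax splitting for non-monotonic inference operators. *AAAI 2023*.

Karp, R.M., Lipton, R.J., 1980. Some connections between nonuniform and uniform complexity classes. *STOC 1980*.

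Kern-Isberner, G., 2001. *Conditionals in Nonmonotonic Reasoning and Belief Revision*. LNCS 2087, Springer.

Kern-Isberner, G., Beierle, C., Brewka, G., 2020. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. *KR 2020*.

Kern-Isberner, G., Hahn, A., Spiegel, L.-P., Wilhelm, M., Beierle, C., 2026. Safely decomposing conditional belief bases into c-LEG networks. *KR 2026*.

Komo, C., Beierle, C., 2022. Nonmonotonic reasoning from conditional knowledge bases with system W. *Annals of Mathematics and Artificial Intelligence* 90.

Konev, B., Lutz, C., Walther, D., Wolter, F., 2013. Model-theoretic inseparability and modularity of description logic ontologies. *Artificial Intelligence* 203.

Kontchakov, R., Pulina, L., Sattler, U., Schneider, T., Selmer, P., Wolter, F., Zakharyaschev, M., 2009. Minimal module extraction from DL-Lite ontologies using QBF solvers. *IJCAI 2009*.

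Lehmann, D., 1995. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15.

Monien, B., Speckenmeyer, E., 1985. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10.

Parikh, R., 1999. Beliefs, belief revision, and splitting languages. *Logic, Language and Computation* 2.

Spiegel, L.-P., 2025. Splitting techniques for conditional belief bases for nonmonotonic reasoning. *CEUR Workshop Proceedings* 4078.

Spiegel, L.-P., Haldimann, J., Heyninck, J., Kern-Isberner, G., Beierle, C., 2025. Generalized safe conditional syntax splitting of belief bases. *IJCAI 2025*, 4678–4686.

Spiegel, L.-P., Haldimann, J., Heyninck, J., Kern-Isberner, G., Beierle, C., 2026. Broadening the applicability of conditional syntax splitting for reasoning from conditional belief bases. arXiv preprint, April 2026.

Wrathall, C., 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3.
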